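# Loss of features in the α = 1 dynamics for online linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** The one-parameter family of dynamics for online linear discriminant analysis is studied at its endpoint α = 1, which is favored by experiments but excluded from the stability theorems given for the family. We ask how many features survive when learning starts near the zero matrix. Each stage of learning is solved explicitly up to the first failure, and for three classes an exact threshold for the permanent loss of a feature is obtained. For any number of classes and almost every within-class variance, all features but one are lost when the first principal axis of the class means is sufficiently dominant. The survivor suppresses the others by a feedback which, for initial matrices in the span of the class means, is identified as a Kalman gain.

## I. Introduction

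Online linear discriminant analysis (OLDA) updates an $N\times L$ discrimination matrix $A$ whenever a sample arrives, without forming any $N\times N$ matrix. Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa [1] embedded OLDA in a family of matrix dynamics with a parameter α. For $0<\alpha<1$, their theorem places the stable spurious solutions farther from the zero matrix than the true ones. Their experiments lead to two recommendations: take α around 1, and start near the zero matrix.

However, α = 1 is excluded from that theorem. The same group suggested that fast variants of OLDA amount to principal component analysis (PCA) combined with the Mahalanobis distance [2]. Such a description presupposes that all $L$ features are actually learned.

Related results make this plausible. Oja's flow with a positive definite matrix takes every initial matrix of full rank to an orthonormal frame [3], and convergence to orthonormal frames extends to nonsymmetric matrices with positive definite symmetric part [4]. When the two variance matrices coincide, the α = 1 dynamics is the linearized Barlow Twins flow. Simon et al. [5] found that this flow acquires all its features one by one, with a proof for aligned initial matrices and an informal derivation for generic ones. Similar stepwise learning is known in matrix factorization [6]. In diagonal linear networks a coordinate can be switched off on the way, but learning still ends at a global optimum [7].

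In the present paper, we ask how many features survive when both recommendations of [1] are followed. The answer can be one, however large $L$ is and however close the within-class variance is to the identity.

## II. Matrix dynamics at α = 1

Let $B\succeq 0$ and $W\succ0$ be the between-class and within-class variance matrices. LDA requires a solution of

$$BA=WA\Lambda,\qquad A^TWA=I, \tag{1}$$

with $\Lambda$ symmetric. The family in [1] is $\dot A=BA-\alpha BAA^TWA-(1-\alpha)WAA^TBA$. We study

$$\dot A=BA(I-A^TWA),\qquad A(0)=\varepsilon A_0, \tag{2}$$

for small $\varepsilon>0$.

Let $m=\operatorname{rank}B\ge L$. Typically, $m+1$ is the number of classes. We assume that the positive eigenvalues $b_1>\dots>b_m$ of $B$ are distinct, and put $b_k=0$ for $k>m$. The corresponding orthonormal eigenvectors $u_1,\dots,u_N$ are called *axes*. We always assume that $(u_1,\dots,u_L)^TA_0$ is nonsingular, which holds for almost every $A_0$.

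Let $Q=(q_1,\dots,q_N)$ be obtained from the axes by Gram–Schmidt orthonormalization in the norm $\|a\|_W=(a^TWa)^{1/2}$. Then $H=Q^{-1}BQ$ is upper triangular with diagonal $b_1,\dots,b_N$. Put

$$M_k=\sum_{i\le k}q_iq_i^T,\qquad \phi_k(\tau)=\|e^{-\tau B}q_k\|_W^2 . \tag{3}$$

Discrimination by distances between feature vectors depends only on $AA^T$. The choice $AA^T=M_k$ means projection onto the first $k$ axes followed by the Mahalanobis distance.

Note that $\phi_k(0)=1$ and $\phi_k'(0)=-2b_k$. We say that axis $k$ is *accepted* if $\phi_k(\tau)<1$ for all $\tau>0$. Axis 1 is always accepted.

For small ε, the eigenvalues of $A^TBA$ converge as $t\to\infty$, and all limit points of $A(t)$ are fixed points (Lemma 1). We say that (2) *keeps $r$ features* if exactly $r$ of the limiting eigenvalues are nonzero. We say that *the final state tends to* $M$ if $\limsup_{t\to\infty}\|AA^T-M\|\to0$ as $\varepsilon\to0$.

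## III. Main theorems

The following theorems are proved in the Appendix.

**Theorem 1** *Let $k\le L$, and suppose that axes $1,\dots,k-1$ are accepted. Let $\tau(t)>0$ solve $\dot\tau=1-\phi_k(\tau)$ with $\tau(-\infty)=0$. Then there are times $t_\varepsilon=b_k^{-1}\log(1/\varepsilon)+O(1)$ such that, locally uniformly in $t$ as $\varepsilon\to0$,*

$$(AA^T)(t_\varepsilon+t)\to M_k-p(t)p(t)^T,\qquad p(t)=e^{-\tau(t)B}q_k. \tag{4}$$

*If axes $1,\dots,L$ are all accepted, then for small ε the solution converges to a matrix with $A^TWA=I$ and keeps $L$ features. The final state tends to $M_L$.*

**Theorem 2** *Let $L=m=2$, with $N$ arbitrary. Put*

$$\rho=\frac{u_1^TWu_2}{\|u_1\|_W\|u_2\|_W},\qquad h=\min_{0<\zeta<1}\frac{1-\zeta^2}{(\zeta-\zeta^{b_1/b_2})^2}. \tag{5}$$

*(a) If $\rho^2<h/(1+h)$, two features are kept for all small ε, and the final state tends to $M_2$.*

*(b) If $\rho^2>h/(1+h)$, one feature is kept for all small ε, and the final state tends to $a_*a_*^T=M_2-p_*p_*^T$. Here $p_*=e^{-\tau_*B}q_2$, and $\tau_*$ is the first positive root of $\phi_2=1$.*

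For the next two theorems, fix $1\le r<L$, the matrix $W$, the axes, and $b_1,\dots,b_r$. Let $b_j=\mu\hat b_j$ for $r<j\le m$, where the $\hat b_j$ are fixed and $\mu>0$ is small. The leading $m\times m$ block of $H$ has the form

$$H_0=\begin{pmatrix}H_1&G+O(\mu)\\0&\mu\hat H\end{pmatrix}, \tag{6}$$

where $H_1$ is $r\times r$, and $H_1,G,\hat H$ do not depend on μ.

**Theorem 3** *Suppose that axes $1,\dots,r$ are accepted, and that none of $u_{r+1},\dots,u_m$ is $W$-orthogonal to $\operatorname{span}(u_1,\dots,u_r)$. If $r\ge2$, suppose also that the columns of $A_0$ lie in the range of $B$. Then there are $\mu_0,C>0$, independent of $A_0$, such that for each $\mu<\mu_0$ and all sufficiently small ε, exactly $r$ features are kept and $\limsup_{t\to\infty}\|AA^T-M_r\|\le C\mu$.*

**Theorem 4** *In Theorem 3, let $L=m$, and let the columns of $A_0$ lie in the range of $B$. Then $AA^T$ converges to a matrix $M_\infty$. As $\varepsilon\to0$ and then $\mu\to0$,*

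$$\mu^{-1}\big(q_j^TWM_\infty Wq_i\big)_{r<j\le m,\ i\le r}\to \hat SG^T,$$

*where $\hat S$ is the unique positive definite solution of*

$$\hat H\hat S+\hat S\hat H^T=\hat SG^TG\hat S. \tag{7}$$

*The nonzero eigenvalues of $B(I-M_\infty W)$ are $-b_j(1+o(1))$, $j=r+1,\dots,m$.*

Theorem 1 shows that a $k$-th feature always starts to grow once the preceding ones have been learned. If axis $k$ is accepted, then $p(t)\to0$ and the stage ends at rank $k$. Otherwise $\|p(t)\|_W$ returns to 1, and the stage ends at rank $k-1$.

Theorems 2(b) and 3 show that the loss can be permanent. The limit points are then spurious solutions at which $L-r$ eigenvalues of $A^TWA$ are close to 0, where $r$ is the number of features kept. Thus they are *nearer* to the zero matrix than the solutions of (1).

For $r=1$, the only hypothesis of Theorem 3 is that $u_1^TWu_j\ne0$ for $2\le j\le m$. This holds for almost every $W$.

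Theorem 4 identifies the mechanism. An infinitesimal new column $a$ obeys $\dot a=B(I-AA^TW)a$. At $AA^T=M_r$, its nonzero growth rates are $b_{r+1},\dots,b_m$. The learned features then tilt by $O(\mu)$, and this tilt reverses the sign of every one of these rates. The matrix $\hat SG^T$ is the steady-state Kalman gain for the system $\dot x=\hat Hx$, observed through $Gx$ in unit white noise.

## IV. Consequences for OLDA

For three classes, ρ is the within-class correlation of the first two principal coordinates. Formula (5) gives the following approximate thresholds.

| $b_1/b_2$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| critical $\lvert\rho\rvert$ | 0.96 | 0.79 | 0.62 | 0.22 |

The loss can occur in arbitrarily easy tasks. Take $B,W$ as in Theorem 2(b), and three equally likely Gaussian classes with variance $W$ and means

$$v^c=\sqrt{2b_1}\cos(\theta+2\pi c/3)\,u_1+\sqrt{2b_2}\sin(\theta+2\pi c/3)\,u_2 .$$

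Their between-class variance is $B$ for every θ. Since $a_*^T(v^1-v^2)$ changes sign under $\theta\mapsto\theta+\pi$, it vanishes for some θ. Now multiply $W$ by a small constant. This changes neither ρ nor the direction of $a_*$. The error of batch LDA tends to 0, while classes 1 and 2 have the same distribution under $a_*$. Every classifier based on $a_*$ therefore has error at least $1/3$.

There is also a simple sufficient condition for success. We have $\phi_k'(\tau)=-p^T(BW+WB)p$ with $p=e^{-\tau B}q_k$. Hence all $L$ features are kept if $BW+WB$ is positive semidefinite on $\operatorname{span}(u_1,\dots,u_L)$. In particular, the loss cannot occur when $B$ and $W$ commute.

The regularization in [1] replaces $W$ by $W+\lambda I$, so a sufficiently large λ prevents the loss. For three classes, $|\rho|$ decreases with λ, and Theorem 2 gives the critical λ exactly.

## V. Discussion

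Rejection of an axis is an instance of transient growth for a nonnormal matrix [8]. The vector $e^{-\tau B}q_k$ tends to zero, but its $W$-norm may first come back to 1.

The Kalman gain has the following formal explanation, which is not used in the proofs. Let $d$ be the tilt of the learned features, and let $a$ be the part of a small new column along $q_{r+1},\dots,q_m$. To leading order,

$$\dot a=(\mu\hat H-dG)a,\qquad \dot d=aa^TG^T .$$

These are the Chandrasekhar equations, by which Kailath [9] computes the Kalman gain. In that algorithm, $a$ is an auxiliary variable which decays as the gain converges. In (2), it is the feature that should have been learned.

Some points remain open. We have not treated equality in Theorem 2, nor removed the condition on $A_0$ for $r\ge2$. For $m\ge3$ outside Theorem 3, we do not know when a later stage can repair a rejection. All the results concern the averaged dynamics at α = 1. For α sufficiently near 1, continuous dependence shows that the loss persists over any prescribed finite time, but we claim no more than that.

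## VI. Conclusion

The α = 1 dynamics for OLDA has been analyzed for small initial matrices. It is shown that (a) it performs PCA followed by the Mahalanobis distance when all $L$ axes are accepted, (b) for three classes, the threshold (5) separates this behavior from the permanent loss of a feature, and (c) for almost every $W$, a sufficiently dominant first axis leaves only one feature.

## References

[1] K. Hiraoka, K. Hidai, H. Mizoguchi, T. Mishima, and S. Yoshizawa, "One-parameter family of nonlinear dynamics for online linear discriminant analysis", Proc. NOLTA2000, Dresden, 2000.

[2] K. Hiraoka, M. Hamahira, K. Hidai, H. Mizoguchi, T. Mishima, and S. Yoshizawa, "Fast algorithm for online linear discriminant analysis", IEICE Trans. Fundamentals, Vol. E84-A, No. 6, pp. 1431–1441, 2001.

[3] W.-Y. Yan, U. Helmke, and J. B. Moore, "Global analysis of Oja's flow for neural networks", IEEE Trans. Neural Networks, Vol. 5, No. 5, pp. 674–683, 1994.

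[4] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications", arXiv:2510.00801, 2025.

[5] J. B. Simon, M. Knutins, L. Ziyin, D. Geisz, A. J. Fetterman, and J. Albrecht, "On the stepwise nature of self-supervised learning", Proc. ICML, 2023.

[6] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning", Proc. ICLR, 2021.

[7] S. Pesme and N. Flammarion, "Saddle-to-saddle dynamics in diagonal linear networks", Proc. NeurIPS, 2023.

[8] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[9] T. Kailath, "Some new algorithms for recursive estimation in constant linear systems", IEEE Trans. Information Theory, Vol. 19, No. 6, pp. 750–760, 1973.

[10] S. Arora, N. Cohen, W. Hu, and Y. Luo, "Implicit regularization in deep matrix factorization", Proc. NeurIPS, 2019.

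## Appendix: Proofs of theorems

Positive constants $c,C$ are independent of ε and $t$, and $\|\cdot\|$ is the operator norm. We identify $\mathbf R^k$ with $\operatorname{span}(e_1,\dots,e_k)\subset\mathbf R^N$, and write $I_k$ for the orthogonal projection onto it. We track singular values as in [10], and pass to time-shifted limit trajectories as in [6].

Put $X=Q^{-1}A$, $\Pi=XX^T$ and $P=I-X^TX=I-A^TWA$. Then $\dot X=HXP$, and

$$\dot P=-(X^THX)P-P(X^THX)^T,\qquad \dot\Pi=H(\Pi-\Pi^2)+(\Pi-\Pi^2)H^T. \tag{8}$$

Let $\sigma_1\ge\dots\ge\sigma_L$ be the singular values of $X$. They remain positive, since $\dot X=H(I-\Pi)X$.

Split the columns of $A$ into their parts in the range and the kernel of $B$. This gives $X=Y+D$, where $Y$ has columns in $\mathbf R^m$, $HD=0$, and $D=O(\varepsilon)$ is constant. We regard $Z=YY^T$ and $E=YPY^T$ as $m\times m$ matrices. Then

$$\dot Y=H_0YP,\qquad \dot Z=H_0E+EH_0^T. \tag{9}$$

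**Lemma 1** *If $P(0)\succ0$, then $P(t)\succ0$ for all $t\ge0$, $Z(t)$ converges, and $YP\to0$. The number of features kept is $\operatorname{rank}Z(\infty)$. For small ε, it equals $r$ if $\Pi(t)$ eventually stays within $1/4$ of an orthogonal projection of rank $r$.*

*Proof:* By (8), $P(t)$ is congruent to $P(0)$. Hence $\|X\|<1$, and the solution is global.

The map $S\mapsto H_0S+SH_0^T$ is invertible. By (9), the increasing matrix function $\int_0^tE$ is therefore bounded, so both it and $Z$ converge. Since $E$ is Lipschitz, $E\to0$, and hence $YP\to0$.

The nonzero eigenvalues of $A^TBA$ are those of $Q^TBQZ$, and $Q^TBQ$ is positive definite on $\mathbf R^m$. This gives the second claim. Under the last hypothesis, $Z=\Pi+O(\varepsilon)$ gives $\operatorname{rank}Z(\infty)\ge r$. At any limit point, $YP=0$ gives $\operatorname{rank}Y\le\dim\ker P\le r$. ■

Put $t_k=b_k^{-1}\log(1/\varepsilon)$ for $1\le k\le m$, and $X_{>k}=(I-I_k)X$.

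**Lemma 2** *(a) $\|X_{>k}(t)\|\le C\varepsilon e^{b_{k+1}t}$.*

*(b) Let $k\le L$. If $k>1$, suppose that $\sigma_{k-1}\ge c\min(1,\varepsilon e^{b_{k-1}t})$ on $[0,t_k]$. Then $\sigma_k\ge c'\varepsilon e^{b_kt}$ on $[0,t_k]$, for some $c'>0$ and all small ε.*

*Proof:* (a) The vector $a_i=A^Tu_i$ satisfies $\dot a_i=b_iPa_i$, so $|a_i|\le C\varepsilon e^{b_it}$. Row $j$ of $X$ is $\sum_{i\ge j}(q_j^TWu_i)a_i^T$, and (a) follows.

(b) Since $X(t)$ is analytic, outside a discrete set of times we have

$$\dot\sigma_k=\sigma_k(1-\sigma_k^2)\,n^THn, \tag{10}$$

where $n$ is a $k$-th left singular vector. Clearly $|(I-I_k)n|\le\|X_{>k}\|/\sigma_k$.

In the same way, the span of the first $k-1$ left singular vectors makes with $\mathbf R^{k-1}$ a largest angle whose sine is at most $\|X_{>k-1}\|/\sigma_{k-1}$. The two spaces have equal dimension and $n$ is orthogonal to the first, so the same bound holds for $|I_{k-1}n|$. Thus

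$$|n^THn-b_k|\le C\big(\|X_{>k}\|/\sigma_k+\|X_{>k-1}\|/\sigma_{k-1}\big).$$

Here and below, the terms containing $\sigma_{k-1}$ or $b_{k-1}$ are omitted if $k=1$.

Put $g=\sigma_k/(\varepsilon e^{b_kt})$. Using (a) and $\sigma_k\le\|X_{>k-1}\|$, we obtain

$$\dot g\ge-wg-Ce^{-(b_k-b_{k+1})t},\qquad w=C\big(\varepsilon e^{b_kt}+e^{-(b_{k-1}-b_k)t}\big).$$

Since $\int_0^{t_k}w\le C$, it follows that

$$g(t)\ge c\,g(t_0)-Ce^{-(b_k-b_{k+1})t_0}\qquad(t_0\le t\le t_k),$$

with constants independent of $t_0$.

As $\varepsilon\to0$, $g(t)$ tends to $e^{-b_kt}\sigma_k(Q^{-1}e^{tB}A_0)$ uniformly on bounded intervals. This limit has a positive lower bound for $t\ge0$, because $(u_1,\dots,u_k)^TA_0$ has rank $k$. It remains to fix $t_0$ large and then take ε small. ■

In the next two lemmas, $x_*$ is a matrix with $r\le L$ orthonormal columns in $\mathbf R^m$, such that all eigenvalues of $H_*=x_*^THx_*$ have positive real part. Put $\Pi_*=x_*x_*^T$ and $s=\sum_{i\le r}(1-\sigma_i^2)$. Comparing the eigenvalues of $\Pi$ and $\Pi_*\Pi\Pi_*$ gives

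$$\|\Pi-\Pi_*\|\le s+4\|(I-\Pi_*)X\|. \tag{11}$$

**Lemma 3** *There is $\delta\in(0,1/4)$, depending only on $H_*$ and a bound for $\|H\|$, such that $s(t)\le Ce^{-c(t-t_0)}s(t_0)$ whenever $\|\Pi-\Pi_*\|\le\delta$ on $[t_0,t]$.*

*Proof:* The $r$ largest eigenvalues of $X^TX$ lie in $[1-\delta,1]$, and the others lie in $[0,\delta]$. Hence the leading eigenspace has a smooth orthonormal frame $F(t)$ with $F^T\dot F=0$ and $\|\dot F\|\le C\|\dot X\|$. Put $x=XF$ and $\Sigma=F^TPF$. Then $s=\operatorname{Tr}\Sigma$, and

$$\|xx^T-\Pi_*\|\le2\|\Pi-\Pi_*\|,\qquad \dot\Sigma=-(x^THx)\Sigma-\Sigma(x^THx)^T. \tag{12}$$

Put $\Theta=x_*^Tx$. Then $x-x_*\Theta$ and $\Theta^T\Theta-I$ are $O(\sqrt\delta)$. So is $\dot\Theta$, because $\|XP\|\le\sqrt\delta$.

Let $R_1\succ0$ solve $R_1H_*+H_*^TR_1=I$. The function $\operatorname{Tr}(\Theta^TR_1\Theta\Sigma)$ is comparable to $s$, and by (12) its derivative is $-s+O(\sqrt\delta)s$. ■

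The constant part $D$ is small, but it acts for an infinite time. The next lemma shows that its effect does not accumulate.

**Lemma 4** *Suppose that $r=1$ or $D=0$. Let $K$ be a symmetric $m\times m$ matrix, and put $\tilde K=KH_0+H_0^TK$. Suppose that $v^T\tilde Kv\le-|v|^2$ for all $v\in\mathbf R^m$ with $x_*^Tv=0$. Then δ can be decreased, depending only on a bound for $\|\tilde K\|$, so that for small ε,*

$$\operatorname{Tr}KZ(t)\le\operatorname{Tr}KZ(t_0)+C\big(s(t_0)+\varepsilon\big)$$

*whenever $\|\Pi-\Pi_*\|\le\delta$ on $[t_0,t]$.*

*Proof:* With $F$ and $x$ as above, put $y=YF$, $Y_\perp=Y(I-FF^T)$ and $\xi=Y_\perp^Tx$. Let ν be the Frobenius norm of $Y_\perp$. Since $F$ spans an invariant subspace of $X^TX$,

$$E=y\Sigma y^T+Y_\perp PY_\perp^T,\qquad \xi=-(I-FF^T)D^Tx. \tag{13}$$

By the hypothesis and (12), for small δ every $v\in\mathbf R^m$ satisfies

$$v^T\tilde Kv\le-\tfrac12|v|^2+C|x_*^Tv|^2\le-\tfrac14|v|^2+C|x^Tv|^2 .$$

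Applying this to the columns of $Y_\perp P^{1/2}$, we obtain

$$\frac d{dt}\operatorname{Tr}KZ=\operatorname{Tr}\tilde KE\le-\tfrac18\nu^2+C\|\xi\|^2+Cs. \tag{14}$$

If $D=0$, then $\xi=0$, and Lemma 3 finishes the proof.

Now let $r=1$, so that $F,x,y,\xi$ are vectors and $x=y+DF$. Both $\dot Y$ and $\dot F$ are $O(\nu+s)$. Hence

$$\dot y=sH_0y+Y_\perp\dot F=O(\nu^2+s).$$

The two expressions for ξ give $\xi=O(\nu)$, $\xi=O(\varepsilon)$ and $\dot\xi=O(\varepsilon(\nu+s))$.

Put $z=H_0^{-T}y$ and $\chi=y^TDF+\frac12|DF|^2$. Write $\equiv$ for equality up to $O(\varepsilon(\nu^2+s))$. Since $F^TP\xi=0$ and $Y_\perp^Ty=\xi+O(\varepsilon\nu)$, we have

$$z^T\dot Y\xi=y^TY_\perp P\xi\equiv\xi^TP\xi .$$

Differentiating $F^T\xi=0$ and using (13) gives $F^T\dot\xi=\dot F^TD^Tx\equiv\dot\chi$. Therefore

$$z^TY\dot\xi\equiv(z^Ty)F^T\dot\xi\equiv\frac d{dt}\big[(z^Ty)\chi\big].$$

Finally, $\dot z^TY\xi\equiv0$. Thus $\psi=z^TY\xi-(z^Ty)\chi$ satisfies

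$$\psi=O(\varepsilon),\qquad \dot\psi\equiv\xi^TP\xi\ge\tfrac12|\xi|^2 .$$

Substitute this into (14). For small ε, the error $O(\varepsilon\nu^2)$ is absorbed by $-\nu^2/8$. Integration and Lemma 3 give the claim. ■

**Proof of Theorem 1:** We use induction on $k$. Along with (4), we prove that if axes $1,\dots,k$ are accepted and $k<L$, then:

- (i) $\sigma_k\ge c\min(1,\varepsilon e^{b_kt})$ on $[0,t_{k+1}]$;
- (ii) $\sigma_k(t_{k+1}+t)\to1$ for each fixed, sufficiently negative $t$;
- (iii) $\Pi((t_k+t_{k+1})/2)\to I_k$.

Assume these statements for $k-1$ if $k>1$. The functions $\Pi(t_k+\cdot)$ are bounded and uniformly Lipschitz. Let $\bar\Pi$ be a locally uniform limit along a sequence $\varepsilon\to0$. It solves (8) on the whole line.

By Lemma 2, $\bar\Pi$ is supported on $\mathbf R^k$, and $\bar\Pi_{kk}\le Ce^{2b_kt}$. By the same lemma, its $k$-th eigenvalue lies between $ce^{2b_kt}$ and $Ce^{2b_kt}$ for $t\le0$. By (ii), its first $k-1$ eigenvalues equal 1 for sufficiently negative $t$.

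Thus $I_k-\bar\Pi$ has rank one at such times. By (8), it follows that for all $t$,

$$I_k-\bar\Pi=pp^T,\qquad \dot p=-H\bar\Pi p=-(1-|p|^2)Hp .$$

Since $\bar\Pi_{kk}\to0$ as $t\to-\infty$, we can choose the sign so that $p(-\infty)=e_k$. Put $\bar\tau(t)=\int_{-\infty}^t(1-|p|^2)$. Then $p=e^{-\bar\tau H}e_k$ and $|p|^2=\phi_k(\bar\tau)$. Hence $\bar\tau$ is a time shift of τ.

For $t\le0$, $\bar\tau$ is comparable to $e^{2b_kt}$, with constants independent of the sequence. So the possible shifts form a bounded set. For each ε, choose a shift in a compact interval containing this set which minimizes the distance to $\Pi(t_k+\cdot)$, in a metric for locally uniform convergence. This gives $t_\varepsilon$, and (4) follows from $AA^T=Q\Pi Q^T$.

Suppose now that axis $k$ is accepted, so that $\tau\to\infty$ and $p\to0$. Given a small $\eta>0$, there is a time $t_0=t_k+O(1)$ with $\|\Pi(t_0)-I_k\|\le\eta$ for all small ε. Apply Lemma 3 with $\Pi_*=I_k$.

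Let $k<L$. By (11) and continuity, $\|\Pi-I_k\|\le C\eta<\delta$ and $s$ decays exponentially as long as $\|X_{>k}\|\le\eta$. By Lemma 2(a), this lasts until $t_{k+1}-O(1)$. Statement (ii) follows, and so does (iii) by (11). Statement (i) follows as well, because Lemma 2(b) covers $[0,t_k]$, and $|\dot\sigma_k|\le C\sigma_k$ covers the two remaining intervals of bounded length.

Let $k=L$. Then $\|\dot X\|\le Cs$, so $X$ travels a distance at most $C\eta$ while Lemma 3 applies. Hence it applies forever, and $X$ converges with $P\to0$ and $\|\Pi(\infty)-I_L\|\le C\eta$. Since η is arbitrary, Lemma 1 completes the proof. ■

**Proof of Theorem 2:** Direct calculation gives

$$e^{-\tau B}q_2=e^{-b_2\tau}q_2+\frac{\rho}{\sqrt{1-\rho^2}}\big(e^{-b_2\tau}-e^{-b_1\tau}\big)q_1 .$$

With $\zeta=e^{-b_2\tau}$, we see that axis 2 is accepted exactly when $\rho^2/(1-\rho^2)<h$. So (a) follows from Theorem 1.

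In case (b), $\phi_2-1$ vanishes at 0, is negative for small and for large $\tau>0$, and is positive somewhere. A nonzero combination of four real exponentials has at most three real zeros, counted with multiplicity. Hence $\phi_2'(\tau_*)>0$.

The unit vector $p=e^{-\tau_*H}e_2$ therefore satisfies $p^THp<0$. Let $x_*\in\mathbf R^2$ be a unit vector orthogonal to $p$. Then $x_*^THx_*=b_1+b_2-p^THp>0$. Thus Lemmas 3 and 4 apply with $r=1$ and $K=pp^T/(2|p^THp|)$.

Given $\eta>0$, Theorem 1 provides, for small ε, a time $t_0$ with $\|\Pi(t_0)-\Pi_*\|\le\eta$. As long as $\|\Pi-\Pi_*\|\le\delta$, the lemmas give $s\le C\eta$ and $p^T\Pi p\le C(\eta+\varepsilon)$. Also $X_{>2}=O(\varepsilon)$. By (11),

$$\|\Pi-\Pi_*\|\le C\sqrt{\eta+\varepsilon}.$$

For small η and ε, the right side is less than δ, so this bound holds for all $t\ge t_0$. Since η is arbitrary, (b) follows from Lemma 1. ■

**Proof of Theorem 3:** For $r<j\le m$, split $Q^{-1}u_j=(v_1,v_2)$ according to (6). This vector does not depend on μ. We have $v_2\ne0$, and $v_1\neq0$ by assumption. The eigenvector equation gives $\hat Hv_2=\hat b_jv_2$ and, as $\mu\to0$, $Gv_2=-H_1v_1\ne0$.

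Up to scale, these $v_2$ are all the eigenvectors of $\hat H$. So $\ker G$ contains no nonzero $\hat H$-invariant subspace, that is, $(G,\hat H)$ is observable. Therefore

$$R=\int_0^\infty e^{-2t}e^{-t\hat H^T}G^TGe^{-t\hat H}dt\succ0,\qquad R\hat H+\hat H^TR-G^TG=-2R .$$

Take $\Pi_*=I_r$ and

$$K=\|R^{-1}\|\begin{pmatrix}0&-G\\-G^T&2R/\mu\end{pmatrix}.$$

By (6), $\tilde K$ stays bounded as $\mu\to0$, and its lower right block is $-4\|R^{-1}\|R+O(\mu)$. Hence Lemmas 3 and 4 apply for small μ, with δ *independent of μ*.

Fix such a μ, and put $t_0=(t_r+t_{r+1})/2$. By (iii), $s(t_0)\to0$ and $\operatorname{Tr}KZ(t_0)\to0$ as $\varepsilon\to0$. As long as $\|\Pi-I_r\|\le\delta$, the lemmas give

$$s=o(1),\qquad \operatorname{Tr}(RZ_{22})\le\mu\operatorname{Tr}(GZ_{21})+o(1),$$

uniformly in $t$. Since $Z\succeq0$ is bounded, $\|Z_{21}\|\le C\|Z_{22}\|^{1/2}$. Together with (11), this yields

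$$\|Z_{22}\|^{1/2}\le C\mu+o(1),\qquad \|\Pi-I_r\|\le C\mu+o(1), \tag{15}$$

where $C$ is independent of μ and $A_0$.

Choose $\mu_0$ with $C\mu_0<\delta/2$. Then, for small ε, (15) holds for all $t\ge t_0$. Lemma 1 completes the proof. ■

**Proof of Theorem 4:** Here $D=0$, so $Z=\Pi$ and $E=Z-Z^2$. By Lemma 1 and Theorem 3, $Z(\infty)$ is an orthogonal projection of rank $r$. The matrix in the statement is $Z_{21}(\infty)/\mu$.

First, $H_0(I-Z(\infty))$ has no eigenvalue with positive real part. Indeed, $Y$ is a bounded fundamental matrix of $\dot v=H_0(I-Z(t))v$. Suppose that such an eigenvalue exists, and choose $\lambda>0$ below its real part and different from all real parts of eigenvalues. Solve Lyapunov equations on the stable and unstable subspaces of $H_0(I-Z(\infty))-\lambda I$. This gives a quadratic form $V$, positive somewhere, with $\dot V\ge2\lambda V$ along all solutions for large $t$. Some solution is then unbounded, a contradiction.

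Fix μ, and let $\varepsilon\to0$ along any sequence for which $Z(\infty)$ has a limit $\bar Z$. Take $t_0$ as in the preceding proof. By (9), $\int_{t_0}^\infty E$ tends to a matrix $S\succeq0$ with

$$\bar Z-I_r=H_0S+SH_0^T. \tag{16}$$

By (15), $\bar Z_{21}=\mu\Gamma$ with $\Gamma=O(1)$. Since $\bar Z$ is a projection, $\bar Z_{22}=\mu^2\Gamma\Gamma^T+O(\mu^4)$. The lower right block of (16) then gives $S_{22}=\mu S'$, where $S'=O(1)$ and

$$\hat HS'+S'\hat H^T=\Gamma\Gamma^T+O(\mu^2).$$

By (13), every column $v$ of $Y_\perp P^{1/2}$ satisfies $x^Tv=0$. So $|I_rv|\le C\mu|v|$ for small ε, by (12) and (15). Hence $\|E_{12}\|\le C\mu\operatorname{Tr}E_{22}+Cs$. Integrating and using Lemma 3, we obtain $S_{12}=O(\mu^2)$. The off-diagonal block of (16) now gives

$$\Gamma=S'G^T+O(\mu).$$

Thus every limit point $\hat S\succeq0$ of $S'$ as $\mu\to0$ solves (7).

The kernel of $\bar Z$ has an orthonormal basis of the form $\binom{-\mu\Gamma^T}{I}+O(\mu^2)$. The compression of $H_0$ to this kernel is

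$$\mu(\hat H-\Gamma G)+O(\mu^2), \tag{17}$$

and it has the same nonzero eigenvalues as $H_0(I-\bar Z)$. So $\hat H-\hat SG^TG$ has no eigenvalue with positive real part.

By (7), $\ker\hat S$ is invariant under $\hat H^T$. On this kernel, $(\hat H-\hat SG^TG)^T$ agrees with $\hat H^T$, whose eigenvalues are positive. Hence $\ker\hat S=0$.

Equation (7) now reads $\hat S^{-1}\hat H+\hat H^T\hat S^{-1}=G^TG$, which determines $\hat S$ uniquely. Therefore $\Gamma\to\hat SG^T$ along every choice of sequences. Finally,

$$\hat H-\hat SG^TG=-\hat S\hat H^T\hat S^{-1}$$

has the eigenvalues $-\hat b_j$. Since $B(I-M_\infty W)=QH(I-\Pi(\infty))Q^{-1}$, the last claim follows from (17). ■
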